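\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\Q{\mathsf{Q}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}

\title[Dividend barriers under correlated discounting]{Optimal Dividend Barriers\\ under Correlated Stochastic Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal dividend problem for a Brownian surplus with positive drift. The discount rate is a nondecreasing function $\rho$ of a Cox--Ingersoll--Ross short rate $r$, which satisfies the Feller condition and is correlated with the surplus. Suppose that $\rho\ge\rho_0>0$ and that $\sqrt{\rho-\rho_0}$ is Lipschitz in $\sqrt r$. We find an explicit positive bound on the correlation up to which the value function is $C^2$ and concave in the surplus, and reflection at a locally Lipschitz barrier is the unique optimal policy. The bound is sharp within this class of discount rates. For affine $\rho$ the same conclusions hold for every correlation up to $1/10$, whatever the other parameters. For $\rho(r)=r$ we also determine, in the limit of fast mean reversion, the exact correlation at which barrier policies cease to be optimal.
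\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Problem}
A firm's surplus is a Brownian motion with drift $\mu>0$ and volatility $\sigma$, reduced by the dividends paid. The manager maximizes the expected discounted dividends until the surplus falls to a solvency level $\alpha$. The discount rate is $\rho(R_t)$, where $\rho$ is nondecreasing and $R$ is a Cox--Ingersoll--Ross (CIR) process with parameters $k,\theta,\gamma$ such that $2k\theta\ge\gamma^2$.

Bandini, De Angelis, Ferrari and Gozzi \cite[Theorem 4.3]{BDFG} solved this problem when the surplus and the short rate are independent. They proved that it is optimal to reflect the surplus at a continuous nonincreasing barrier $b(R_t)$. In \cite[Section 5.3]{BDFG} they left open the case in which the two noises have correlation $\beta\neq0$. Our main concern is $\beta>0$, which describes a firm whose earnings tend to rise with interest rates. We ask how much correlation the barrier structure can withstand.

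\subsection{Methodology and Results}
Put $s:=\mu/\sigma$ and, for $\lambda>0$,
\begin{equation}\label{eq:Phi}
\Phi(\lambda):=\frac{s}{\sqrt{s^2+2\lambda}}\,
\log\frac{\sqrt{s^2+2\lambda}+s}{\sqrt{s^2+2\lambda}-s}.
\end{equation}
In the classical model with constant discount rate $\lambda$, the marginal value of cash at the solvency level is $e^{\Phi(\lambda)}$. Let $\rho$ be continuous on $[0,\infty)$, and positive and locally Lipschitz on $(0,\infty)$. For $\beta\in(-1,1)$ consider the following conditions.
\begin{itemize}
\item[(A)] $\beta\le0$.
\item[(B)] $\beta>0$, $\rho\ge\rho_0>0$, the map $u\mapsto\sqrt{\rho(u^2)-\rho_0}$ is $L$-Lipschitz on $[0,\infty)$, and
\begin{equation}\label{eq:B}
\beta^2\gamma^2L^2\,\Phi(\rho_0)\le k s^2 .
\end{equation}
\item[(C)] $\rho(r)=\rho_0+\rho_1r$ with $\rho_0\ge0$, $\rho_1>0$, and $0<\beta\le\sqrt{k\theta}/(7\gamma)$.
\end{itemize}
Our main result is Theorem \ref{thm:main}. Under any one of these conditions the value function is $C^2$ and concave in the surplus, and reflection at a nonincreasing barrier is the unique optimal policy. For $r>0$ the barrier is locally Lipschitz, and it is smooth or analytic wherever $\rho$ is. Condition (B) holds for \emph{all} $\beta\in(0,1)$ in both numerical examples of \cite{BDFG}. Condition (C) covers $\rho(r)=r$ and always allows $0<\beta\le1/10$. For $\beta=0$ we recover the optimal policy of \cite{BDFG} without growth conditions on $\rho$, and we add its uniqueness and the higher regularity of the barrier.

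Section \ref{sec:fast} shows that a bound on $\beta$ is needed. Let $k\to\infty$ with $\theta$ and $\nu=\gamma^2/k$ fixed, so that the stationary law of $R$ does not change. For $\rho(r)=r$ and all large $k$, a barrier policy is optimal if $\beta^2\nu\,\Phi(\theta)<s^2$, and none is if $\beta^2\nu\,\Phi(\theta)>s^2$. Theorem \ref{thm:fast} proves this dichotomy for a class of asymptotically linear $\rho$. It implies that \eqref{eq:B} is sharp: for any $s$, $\rho_0$ and $\beta$, its right-hand side cannot be multiplied by a factor larger than one. We do not claim that the constant $1/7$ in (C) is optimal, but we show that it cannot be raised above $1$.

The starting point is an identity obtained formally in \cite[Section 5.3]{BDFG}. At the solvency level the value function should satisfy
\[
\tfrac12\sigma^2V_{zz}+\mu V_z+\beta\sigma\gamma\sqrt r\,V_{rz}=0 .
\]
Since $V_{rz}\le0$ there, a positive correlation works against the drift. Concavity therefore depends on how sensitive the firm's value is to the short rate. We bound this sensitivity by sampling a payment date from the discounted dividend flow and comparing discount rates through Jensen's inequality. We apply the bound to an auxiliary problem with payments at Poisson times, whose value is smooth up to the solvency level. A maximum principle then carries concavity into the interior.

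\subsection{Related Literature}
The problem with a constant discount rate is solved in \cite{JS}. Rates driven by a Markov chain are treated in \cite{AGRS,JP}, and Ornstein--Uhlenbeck rates in \cite{Ei,EKS}. The closest work is \cite{BDFG}. It relies on an optimal stopping problem for a reflected diffusion, which we neither use nor extend. In \cite{RRS} the discount rate is constant and the drift of the surplus is a correlated diffusion that may become negative; band policies are found numerically. The optimality of barriers in renewal models is studied in \cite{Mi}.

Several of our tools are borrowed. Dividends at Poisson times appear in \cite{AGS}. The use of Jensen's inequality is the elementary half of the Gibbs variational principle, and the two-point maximum principle is in the spirit of \cite{Ko}. The proof that the barrier is Lipschitz adapts the directional monotonicity argument for obstacle problems, which goes back to Alt \cite{Alt}. Higher regularity comes from \cite{Ca,KN}. Correctors for fast mean reversion are familiar from stochastic volatility models \cite{FPS}.

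\subsection{Plan of the paper}
Section \ref{sec:setting} contains the model and a verification theorem. Section \ref{sec:aux} deals with the auxiliary problem, and Section \ref{sec:sol} solves the dividend problem. Section \ref{sec:fast} identifies the critical correlation. Section \ref{sec:concl} discusses examples and open questions.

\section{Problem Setting and Verification Theorem}\label{sec:setting}

\subsection{Problem Formulation and Assumptions}
Let $(B,W)$ be a pair of Brownian motions with correlation $\beta\in(-1,1)$, and let
\[
Z_t=z+\mu t+\sigma B_t-D_t,\qquad dR_t=k(\theta-R_t)dt+\gamma\sqrt{R_t}\,dW_t,
\]
with $z\ge\alpha$ and $R_0=r\ge0$. Set $\tau:=\inf\{t\ge0:Z_t\le\alpha\}$. A policy $D$ is admissible if it is adapted, nondecreasing and right-continuous, $D_{0-}=0$, and $Z\ge\alpha$ on $[0,\tau]$. All policies are understood to be stopped at $\tau$. The value function is
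\[
V(r,z):=\sup_D\E\int_{[0,\tau]}e^{-\int_0^t\rho(R_u)du}\,dD_t .
\]
If $\mu\le0$, immediate liquidation is optimal. The following assumption is in force throughout. Its requirements on $\rho$ are weaker than those of \cite{BDFG}.

\begin{assumption}\label{ass}
The constants $\mu,\sigma,k,\theta,\gamma$ are positive and $2k\theta\ge\gamma^2$. The function $\rho:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. On $(0,\infty)$ it is positive and locally Lipschitz.
\end{assumption}

For $b:[0,\infty)\to[\alpha,\infty]$ let $D^b_t:=\sup_{u\le t}(z+\mu u+\sigma B_u-b(R_u))^+$. We say that \emph{a barrier policy is optimal} if, for some $b$, the policy $D^b$ is admissible and optimal from every initial state.

All proofs use the variables
\[
y=\frac{2\sqrt r}{\gamma},\qquad x=\frac{z-\alpha}{\sigma},\qquad
\delta=\frac{4k\theta}{\gamma^2}\ge2,\qquad q(y)=\rho\Big(\frac{\gamma^2y^2}{4}\Big).
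\]
We keep the symbols $D$ and $b$ for the rescaled policy and barrier. The state process becomes
\[
X_t=X^0_t-D_t,\quad X^0_t=x+st+B_t,\qquad dY_t=a(Y_t)dt+dW_t,\quad a(y)=\frac{\delta-1}{2y}-\frac{ky}2 .
\]
Write $Y^y$ for the process started at $y\ge0$. It is positive for $t>0$ and, because $a'\le-k/2$,
\begin{equation}\label{eq:contr}
0\le Y^{y+h}_t-Y^y_t\le he^{-kt/2},\qquad h\ge0.
\end{equation}
Put $\Lambda_t:=e^{-\int_0^tq(Y_u)du}$, $J(y,x;D):=\E\int\Lambda_t\,dD_t$ and $v:=\sup_DJ$, so that $V=\sigma v$. Let $\cO:=(0,\infty)^2$ and $\cO_0:=(0,\infty)\times[0,\infty)$, and define
\[
\cG:=\tfrac12\partial_{yy}+a\,\partial_y,\qquad
\cL:=\cG+\beta\,\partial_{xy}+\tfrac12\partial_{xx}+s\,\partial_x .
\]
For a test function $\Theta$ and a localizing stopping time $\vartheta\le\tau$, It\^o's formula gives
\begin{multline}\label{eq:ito}
\E\int_{[0,\vartheta]}\Lambda_t\,dD_t+\E\big[\Lambda_\vartheta\Theta(Y_\vartheta,X_\vartheta)\big]\\
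=\Theta(y,x)+\E\int_0^\vartheta\Lambda_t(\cL-q)\Theta\,dt+\E\int_{[0,\vartheta]}\Lambda_t(1-\Theta_x)\circ dD_t .
\end{multline}
Here $\varphi\circ dD_t$ is $\varphi(Y_t,X_t)dD_t$ on the continuous part of $D$, and $\int_{X_t}^{X_{t-}}\varphi(Y_t,x')dx'$ at a jump. The same formula holds for other discount rates and in a filtration enlarged by an independent Poisson process. By mollification it applies to $C^1$ functions whose second derivatives jump across finitely many coordinate lines.

We recall from \cite{JS} the value function $F_\lambda$ for a constant discount rate $\lambda>0$. With $\theta_\pm=-s\pm\sqrt{s^2+2\lambda}$, the optimal barrier is $b_\lambda=\log(\theta_-^2/\theta_+^2)/(\theta_+-\theta_-)$. The function $F_\lambda$ is concave and $C^2$. It is a multiple of $e^{\theta_+x}-e^{\theta_-x}$ on $[0,b_\lambda]$ and has slope one afterwards. Hence
\begin{equation}\label{eq:F}
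\tfrac12F_\lambda''+sF_\lambda'-\lambda F_\lambda=-\lambda(x-b_\lambda)^+,\qquad
1\le F_\lambda'\le F_\lambda'(0)=e^{\Phi(\lambda)} .
\end{equation}
If $\sinh t=s/\sqrt{2\lambda}$, then \eqref{eq:Phi} reads $\Phi(\lambda)=2t\tanh t$. Since $t\tanh t\le\sinh^2t$ and $t/\cosh t\le1/\sqrt2$,
\begin{equation}\label{eq:Phibd}
\Phi(\lambda)\le\min\{s^2/\lambda,\ s/\sqrt\lambda\}.
\end{equation}

Let $q_n:=q\wedge n^{1/3}$. To handle discount rates that vanish at zero we use a \emph{Lyapunov pair} $(\chi,\eta)$. This consists of a number $\eta>0$ and a nonincreasing, compactly supported $C^1$ function $\chi$ on $[0,\infty)$, with bounded piecewise continuous second derivative, such that for all large $n$
\begin{equation}\label{eq:pair}
\cG\chi+\tfrac12(\chi')^2\le q_n-\eta\qquad\text{a.e.\ on }(0,\infty).
\end{equation}

\begin{lemma}\label{lem:bounds}
A Lyapunov pair exists. Given one, there is $K\ge1$, depending only on $s$, $\eta$ and upper bounds for $\chi$ and $|\chi'|$, such that for all initial states and policies
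\[
J+\E\int_0^\tau\Lambda_tX_t\,dt\le Kx,\qquad J\le x+K,\qquad \E\Lambda_t\le Ke^{-\eta t}.
\]
The same bounds hold with $q_n$ in place of $q$, for large $n$.
\end{lemma}

\begin{proof}
Let $\pi(y)\propto y^{\delta-1}e^{-ky^2/2}$ be the invariant density of $Y$. For $A>0$ let $\bar q_A>0$ be the mean of $q$ under $\pi$ conditioned on $[0,A]$, and set
\begin{equation}\label{eq:chiA}
\chi_A(y):=\int_{y\wedge A}^A\frac{2}{\pi(u)}\int_u^A(q(u')-\bar q_A)\pi(u')\,du'\,du .
\end{equation}
The inner integral is nonnegative because $q$ is nondecreasing, and it is $O(u^\delta)$ as $u\to0$. Moreover
\[
\cG\chi_A=(q-\bar q_A)\mathbf 1_{(0,A)}\le q\wedge q(A)-\bar q_A .
\]
Thus $(c\chi_A,c\bar q_A/2)$ is a Lyapunov pair for small $c>0$.

Let $\tilde F$ be the function $F_{\eta/2}$ for the drift $s+\|\chi'\|_\infty$. Then $\Theta=e^{\chi}\tilde F$ satisfies $\Theta_x\ge1$ and $(\cL-q)\Theta\le-\eta\Theta/2\le-\eta x/2$, so \eqref{eq:ito} gives the first bound. The second follows in the same way from $\Theta=x+se^\chi/\eta$. The third holds because $e^{\eta t+\chi(Y_t)}\Lambda_t$ is a supermartingale. The case $y=0$ follows by monotone convergence.
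\end{proof}

\subsection{Verification Theorem}

\begin{theorem}\label{thm:verif}
Let $b:[0,\infty)\to(0,\infty]$ be continuous, and finite on $(0,\infty)$. Let $U$ be bounded on $\overline\cO$, with $U>1$ for $x<b(y)$ and $U=1$ for $x\ge b(y)$. Suppose that $w(y,x):=\int_0^xU(y,x')dx'$ belongs to $C(\overline\cO)\cap C^2(\cO_0)$ and that
\begin{equation}\label{eq:HJB}
(\cL-q)w=-q(y)\,(x-b(y))^+\qquad\text{in }\cO .
\end{equation}
Then $w=v$ on $\overline\cO$, and $D^b$ is the unique optimal policy.
\end{theorem}

\begin{proof}
Apply \eqref{eq:ito} to $w$. If $y=0$, do so from a positive time and let this time decrease to zero, using the continuity of $w$. We have $0\le w(Y_t,X_t)\le C|X^0_t|$ for $t\le\tau$, so the localization can be removed on bounded time intervals. Also $w(\cdot,0)=0$, and $\E[\Lambda_t|X^0_t|]\to0$ by Lemma \ref{lem:bounds} and the Cauchy--Schwarz inequality. Hence, for every $D$,
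\[
w(y,x)-J(y,x;D)=\E\int_0^\tau\Lambda_tq(Y_t)(X_t-b(Y_t))^+dt+\E\int_{[0,\tau]}\Lambda_t(U-1)\circ dD_t .
\]
Both terms are nonnegative. The policy $D^b$ is continuous after time zero and admissible. It keeps $X\le b(Y)$ and acts only where $U=1$, so it makes both terms vanish.

Conversely, suppose that both terms vanish for $D$. The first gives $X\le b(Y)$ on $[0,\tau]$ by right-continuity, so $D\ge D^b$ there. The second gives $D_u\le X^0_u-b(Y_u)\le D^b_t$ for $dD$-a.e.\ $u\le t\le\tau$, so $D_t\le D^b_t$.
\end{proof}

\section{An Auxiliary Problem with Poissonian Payment Dates}\label{sec:aux}

Fix a large $n$, and write $\Lambda^n$ for the discount factor with rate $q_n$. Let $w_j$ be the value of the dividend problem with this factor, when payments are allowed only at the first $j$ arrival times of an independent Poisson process of intensity $n$. Let $\tau^0$ be the first zero of $X^0$. Backward induction over the arrival times gives $w_0=0$ and
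\begin{equation}\label{eq:rec}
\begin{gathered}
w_{j+1}(y,x)=\E\int_0^{\tau^0}ne^{-nt}\Lambda^n_t\,(Mw_j)(Y_t,X^0_t)\,dt,\\
Mw(y,x):=\max_{0\le x'\le x}\{w(y,x')+x-x'\}.
\end{gathered}
\end{equation}
It is optimal to pay down to the smallest maximizer at each arrival. The functions $w_j$ increase with $j$ and are nonincreasing in $y$. By Lemma \ref{lem:bounds}, $w_j\le\min\{Kx,x+K\}$.

\begin{lemma}\label{lem:reg}
For large $n$, each $w_j$ belongs to $C^2(\cO_0)\cap W^{3,p}_{loc}(\cO)$ for all $p<\infty$, and
\begin{equation}\label{eq:wj}
(\cL-q_n-n)w_{j+1}=-nMw_j\quad\text{in }\cO_0,\qquad w_{j+1}(\cdot,0)=0 .
\end{equation}
Moreover, there is $x_n>0$ such that $w_j(y,x)\ge x$ for all $j\ge1$, $y>0$ and $x\le x_n$.
\end{lemma}

\begin{proof}
If $w_j\in C^2(\cO_0)$, then $Mw_j$ is locally Lipschitz on $\cO_0$, and $w_{j+1}$ is continuous by dominated convergence. The operator $\cL$ has smooth coefficients and is elliptic since $|\beta|<1$. Solve \eqref{eq:wj} in a rectangle $(y_1,y_2)\times(0,x_1)$, $y_1>0$, with boundary data $w_{j+1}$. By Dynkin's formula and the strong Markov property the solution is $w_{j+1}$. The stated regularity follows from \cite[Theorem 6.13, Lemma 6.18 and Theorem 9.19]{GT}.

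With $m=n+n^{1/3}$ and $\kappa=s+\sqrt{s^2+2m}$ we have
\[
w_1(y,x)\ge\E\int_0^{\tau^0}ne^{-mt}X^0_t\,dt=\frac nm\Big(x+\frac sm(1-e^{-\kappa x})\Big).
\]
The slope of the right-hand side at zero exceeds one if $ns\kappa>n^{1/3}m$, which holds for large $n$.
\end{proof}

\subsection{Sensitivity to the Interest Rate}
The correlation affects the structure of the solution through the following property.
\begin{itemize}
\item[(S)] For all large $n$, we have $-\beta\,\partial_yw_j\le s\,w_j$ on $(0,\infty)\times(0,x_n]$ for every $j\ge1$.
\end{itemize}
To verify it, fix $j\ge1$, $y>0$ and $x\in(0,x_n]$, and let $D$ be optimal for $w_j(y,x)$. Define a probability measure on pairs $(\omega,t)$, and three numbers, by
\begin{gather*}
\Q(d\omega,dt):=\frac{\Lambda^n_t(\omega)\,dD_t(\omega)\,\P(d\omega)}{w_j(y,x)},\\
T:=\E^\Q[t],\qquad I:=\E^\Q\int_0^tq_n(Y_u)du,\qquad \Delta:=-\partial_y\log w_j(y,x)\ge0 .
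\end{gather*}
We have $0<T<\infty$, because payments occur at the first $j$ arrival times and $D_t\le\sup_{u\le t}X^0_u$.

\begin{lemma}\label{lem:key}
Let $\beta\ge0$ and $\lambda>0$.
\begin{itemize}
\item[(i)] If $q_n-\varphi^2$ is constant for an $\ell$-Lipschitz function $\varphi\ge0$, then
\[
\Delta\le2\ell\,\E^\Q\int_0^t\varphi(Y_u)e^{-ku/2}du .
\]
\item[(ii)] $I\le\Phi(\lambda)+\lambda T$.
\item[(iii)] If $(\chi,\eta)$ is a Lyapunov pair satisfying \eqref{eq:pair} for this $n$, and $t_1\ge0$, then
\[
\E^\Q\Big[\int_0^{t\wedge t_1}q_n(Y_u)du+\eta(t-t_1)^+\Big]\le\Phi(\lambda)+\lambda T+\chi(0).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a bounded progressively measurable rate $\tilde q$, let $\tilde J$ be the payoff of the same policy $D$ discounted at rate $\tilde q$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E^\Q\int_0^t\big(q_n(Y_u)-\tilde q_u\big)du\le\log\E^\Q\Big[e^{\int_0^t(q_n(Y_u)-\tilde q_u)du}\Big]=\log\frac{\tilde J}{w_j(y,x)} .
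\end{equation}

(i) Take $\tilde q_u=q_n(Y^{y+h}_u)$. Admissibility does not depend on $y$, so $\tilde J\le w_j(y+h,x)$. By \eqref{eq:contr},
\[
\tilde q_u-q_n(Y_u)\le2\ell h\,\varphi(Y_u)e^{-ku/2}+\ell^2h^2e^{-ku}.
\]
Insert this in \eqref{eq:jensen}, divide by $h$ and let $h\downarrow0$.

(ii) Take $\tilde q=\lambda$. Then $\tilde J\le F_\lambda(x)\le e^{\Phi(\lambda)}x$, while $w_j(y,x)\ge x$.

(iii) Take $\tilde q_u=\lambda$ for $u<t_1$ and $\tilde q_u=q_n(Y_u)-\eta+\lambda$ for $u\ge t_1$. Since $\beta\chi'F_\lambda'\le0$, \eqref{eq:F} and \eqref{eq:pair} give $(\cL-q_n+\eta-\lambda)(e^\chi F_\lambda)\le0$. Apply \eqref{eq:ito} to $e^{\chi(0)}F_\lambda$ before $t_1$, and to the smaller function $e^\chi F_\lambda$ afterwards. Both have $x$-derivative at least one. Hence $\tilde J\le e^{\chi(0)+\Phi(\lambda)}x$, and we conclude as in (ii).
\end{proof}

\begin{proposition}\label{prop:S}
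Each of {\rm(A)}, {\rm(B)} and {\rm(C)} implies {\rm(S)}.
\end{proposition}

\begin{proof}
We must show that $\beta\Delta\le s$. Under (A) this is trivial.

\emph{Case} (B). The function $\varphi=\sqrt{q_n-\rho_0}$ is Lipschitz with constant $\ell=\gamma L/2$. Use Lemma \ref{lem:key}(i), the Cauchy--Schwarz inequality and Lemma \ref{lem:key}(ii) with $\lambda=\rho_0$:
\[
\Delta^2\le\frac{4\ell^2}{k}(I-\rho_0T)\le\frac{\gamma^2L^2}{k}\Phi(\rho_0)\le\frac{s^2}{\beta^2}.
\]

\emph{Case} (C). Here $q=\rho_0+cy^2$ with $c>0$, and $\beta^2\le\delta/196$. Let $\Gamma:=\inf_{\lambda>0}\{\Phi(\lambda)+\lambda T\}$. By \eqref{eq:Phibd},
\begin{equation}\label{eq:Gamma}
\Gamma^2\le4s^2T,\qquad\Gamma^3\le\tfrac{27}4s^2T .
\end{equation}
The function $\sqrt{q_n}$ is $\sqrt c$-Lipschitz, and $\E^\Q\int_0^te^{-ku}du\le(1-e^{-kT})/k\le2/(k+2/T)$. So Lemma \ref{lem:key}(i)--(ii) give
\begin{equation}\label{eq:DeltaC}
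\Delta^2\le\frac{8c\,\Gamma}{k+2/T}.
\end{equation}

We next bound $c$ by means of Lemma \ref{lem:key}(iii). For $S>0$ let $g=g(S)>0$ solve $g(2/S+k+2g)=c$, and put
\[
r_1=\frac{(\delta+2)S}2,\qquad\chi(y)=\frac{gr_1}2\Big(\big(1-y^2/r_1\big)^+\Big)^2 .
\]
For $y^2<r_1$,
\[
\cG\chi+\tfrac12(\chi')^2\le-\delta g+gy^2\Big(\frac{\delta+2}{r_1}+k+2g\Big)=cy^2-\delta g .
\]
For $y^2>r_1$ the left-hand side is $0\le cr_1-\delta g$. Thus $(\chi,\delta g)$ satisfies \eqref{eq:pair} as soon as $n^{1/3}\ge cr_1$. Also $\chi(0)\le\delta gS/2$, because $\delta\ge2$.

Since $g(S)$ increases with $S$, we can fix $S_0$ with $\delta g(S_0)\sqrt{S_0}>4s$. Let $n^{1/3}\ge c(\delta+2)S_0/2$ and take $S=T\wedge S_0$. Lemma \ref{lem:key}(iii) with $t_1=0$ gives
\[
\delta gT/2\le\Gamma\le2s\sqrt T .
\]
This excludes $T\ge S_0$. Hence $S=T$ and $gT\le2\Gamma/\delta\le\Gamma$, so that
\[
\frac{c}{k+2/T}\le g(1+gT)\le\frac{2\Gamma(1+\Gamma)}{\delta T}.
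\]
By \eqref{eq:DeltaC} and \eqref{eq:Gamma}, $\Delta^2\le16(\Gamma^2+\Gamma^3)/(\delta T)\le172s^2/\delta\le s^2/\beta^2$.
\end{proof}

\subsection{Concavity}

\begin{proposition}\label{prop:conc}
Assume {\rm(S)} and let $n$ be large. Then each $u_j:=\partial_xw_j$ takes values in $[0,K]$ and is nonincreasing in both $x$ and $y$.
\end{proposition}

\begin{proof}
The claim is trivial for $j=0$. Assume it for $j$, so that $\partial_xMw_j=u_j\vee1$, and write $u=u_{j+1}$.

\emph{Step 1: bounds and monotonicity in $y$.} Apply the strong Markov property at $\tau^0$ to the process started at $x+h$ in \eqref{eq:rec}. Subtract $w_{j+1}(y,x)$, divide by $h$, and use $0\le w_{j+1}(\cdot,h)\le Kh$ to let $h\downarrow0$. We obtain
\[
u(y,x)=\E\Big[e^{-n\tau^0}\Lambda^n_{\tau^0}u(Y_{\tau^0},0)\mathbf 1_{\{\tau^0<\infty\}}+\int_0^{\tau^0}ne^{-nt}\Lambda^n_t(u_j\vee1)(Y_t,X^0_t)dt\Big].
\]
The function $u(\cdot,0)=\lim_{h\downarrow0}w_{j+1}(\cdot,h)/h$ is nonincreasing with values in $[0,K]$. Hence $0\le u\le K$, and $u$ is nonincreasing in $y$ by \eqref{eq:contr}.

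\emph{Step 2: the solvency level.} At $x=0$, equation \eqref{eq:wj} reduces to $\frac12u_x+\beta u_y+su=0$. Dividing (S) by $x$ and letting $x\downarrow0$ gives $-\beta u_y\le su$ there. Therefore $u_x(\cdot,0)\le0$.

\emph{Step 3: the interior.} Since $\delta\ge2$, the function $\psi(y)=y^2-\log y+C$ satisfies $\cG\psi\le\delta+k/2$. Choose $C$ so that $n\psi\ge s+\delta+k/2$. For $\eps>0$ consider
\[
\Xi(y,x_1,x_2)=u(y,x_2)-u(y,x_1)-\eps\big(2x_2-x_1+\psi(y)\big),\qquad y>0,\quad0\le x_1\le x_2 .
\]
Suppose that $\sup\Xi>0$. As $u$ is bounded and $\psi$ blows up at $0$ and $\infty$, the supremum is attained at a point with $h:=x_2-x_1>0$. Step 2 gives $\partial_{x_1}\Xi\ge\eps$ at $x_1=0$, so $x_1>0$ at this point. Thus $\Xi^h(y,x):=\Xi(y,x,x+h)$ has a positive interior maximum. Differentiating \eqref{eq:wj} in $x$, we find
\[
(\cL-q_n-n)\Xi^h\ge n\big[(u_j\vee1)(y,x)-(u_j\vee1)(y,x+h)\big]\ge0 .
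\]
By the strong maximum principle \cite[Theorem 9.6]{GT}, $\Xi^h$ is a positive constant near the maximum, which contradicts this inequality. Hence $\Xi\le0$, and we let $\eps\downarrow0$.
\end{proof}

\section{Solution to the dividend problem}\label{sec:sol}

We now let $j$ and then $n$ tend to infinity, and check the hypotheses of Theorem \ref{thm:verif}.

\begin{proposition}\label{prop:lim}
Assume {\rm(S)}. There is a function $U:\cO\to[1,K]$, nonincreasing in both variables and in $W^{2,p}_{loc}(\cO)$ for all $p<\infty$, such that
\begin{equation}\label{eq:obst}
(\cL-q)U=-q\,\mathbf 1_{\{U=1\}}\qquad\text{a.e.\ in }\cO.
\end{equation}
The set $\cC:=\{U>1\}$ equals $\{0<x<b(y)\}$ for a nonincreasing $b:(0,\infty)\to(0,\infty)$. The function $w=\int_0^xU\,dx'$ satisfies \eqref{eq:HJB} in the sense of distributions.
\end{proposition}

\begin{proof}
\emph{Step 1: the limit in $j$.} Let $v_n=\lim_jw_j$. The $u_j$ are bounded and solve $(\cL-q_n-n)u_{j+1}=-n(u_j\vee1)$. By interior $W^{2,p}$ estimates \cite[Theorem 9.11]{GT}, they converge in $C^1_{loc}(\cO)$ to $U_n:=\partial_xv_n\in W^{2,p}_{loc}(\cO)$, and
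\begin{equation}\label{eq:pen}
(\cL-q_n)U_n=-n(1-U_n)^+,\qquad(\cL-q_n)v_n=-n\int_0^x(1-U_n)^+dx' .
\end{equation}

\emph{Step 2: the limit in $n$.} Take a closed disc in $\cO$ with centre $\xi_0$ and radius $d$. Let $C$ bound $q+d^{-2}|\cL|\xi-\xi_0|^2|$ on it, and put $\omega(\xi)=1-C/n-d^{-2}|\xi-\xi_0|^2$. Then $\omega\le U_n$ on the boundary of the disc, and $(\cL-q_n)(\omega-U_n)\ge0$ where $\omega>U_n$. The maximum principle gives $U_n(\xi_0)\ge1-C/n$.

So $n(1-U_n)^+$ is locally bounded uniformly in $n$, and $(U_n)$ is bounded in $W^{2,p}_{loc}(\cO)$. A subsequence converges in $C^1_{loc}(\cO)$ to a function $U\ge1$ with the stated bounds and monotonicity, and $(\cL-q)U=0$ on $\cC$. The derivatives of $U$ vanish a.e.\ on $\{U=1\}$, which proves \eqref{eq:obst}. Along the subsequence $v_n\to w$, so $w\le x+K$. By \eqref{eq:pen}, the distribution $H:=(\cL-q)w$ is nonpositive. It vanishes on $\cC$, because $U_n$ is nonincreasing in $x$.

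\emph{Step 3: the barrier.} By monotonicity, $\cC=\{0<x<b(y)\}$ with $b$ nonincreasing and $[0,\infty]$-valued. If $b(y_0)=0$, then $w=x$ for $y>y_0$. There $H=s-qx$, which is positive for small $x$, a contradiction.

Suppose that $b(y_0)=\infty$ with $y_0>0$. Then the translates $U(\cdot,\cdot+i)$ are annihilated by $\cL-q$ on $\{y<y_0\}$. They converge boundedly to $1$ as $i\to\infty$, because $w\le x+K$. This forces $q=0$ on $(0,y_0)$, again a contradiction.

Finally, \eqref{eq:obst} shows that $H+q(x-b)^+$ has zero $x$-derivative. It vanishes on $\cC$, and therefore on $\cO$.
\end{proof}

\begin{proposition}\label{prop:lip}
The function $b$ is locally Lipschitz on $(0,\infty)$. It is $C^\infty$, respectively analytic, on every open interval on which $q$ is.
\end{proposition}

\begin{proof}
Put $\psi=U-1$. It is $C^1$ and vanishes with its gradient outside $\cC$. In $\cC$ it is of class $W^{3,p}_{loc}$, and
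\[
(\cL-q)\psi=q,\qquad(\cL-q)\psi_x=0,\qquad(\cL-q)\psi_y=q'U-a'\psi_y .
\]
The set $\cC$ is connected, and $\psi_x\le0$ does not vanish identically on it. So $\psi_x<0$ in $\cC$ by the strong maximum principle.

Let $0<y_1<y_2$ and $P=[y_1,y_2]\times[b(y_2),b(y_1)]$. Let $P'\subset\cO$ be a closed $d$-neighbourhood of $P$, and consider
\[
h=\psi_y-K_1\psi-K_2\psi_x .
\]
Choose $K_1>0$ so that $(\cL-q)h\le-1$ a.e.\ in $\cC\cap P'$, whatever $K_2$ is. Choose $\eps>0$ so that $\eps(\cL-q)|\xi-\xi_0|^2\le1$ for all $\xi,\xi_0\in P'$. The set $P'\cap\{\psi_y-K_1\psi\le-\eps d^2\}$ is a compact subset of $\cC$, so $-\psi_x$ has a positive minimum on it. We can therefore choose $K_2>0$ such that $h\ge-\eps d^2$ on $P'$.

Let $\xi_0\in P\cap\cC$. The function $h+\eps|\xi-\xi_0|^2$ is a supersolution in $\cC\cap\{|\xi-\xi_0|<d\}$ and is nonnegative on the boundary of this set. Hence $h(\xi_0)\ge0$. It follows that $\psi$ is nondecreasing in the direction $(1,-K_2)$ on $P$. Consequently $0\le b(y)-b(y')\le K_2(y'-y)$ for $y_1\le y<y'\le y_2$.

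For the last claim we use three classical results. After a linear change of variables, the Laplacian of $\psi$ equals $f\mathbf 1_{\{\psi>0\}}$, where $f=2(qU-s\psi_x-a\psi_y)$. This $f$ is H\"older continuous, and positive near the free boundary. First, nonnegative solutions of such an equation are locally $C^{1,1}$ \cite[Chapter 1]{Fr}, so $f$ is locally Lipschitz. Second, near a free boundary point at which $\{\psi=0\}$ has positive Lebesgue density, the free boundary is $C^1$ and $\psi$ is $C^2$ up to it \cite{Ca}. This applies at every point of the Lipschitz graph of $b$. Third, suppose that a solution of an elliptic equation $\mathcal F(\xi,\psi,D\psi,D^2\psi)=0$, with $\mathcal F(\xi,0,0,0)\ne0$, is $C^2$ up to a $C^1$ boundary on which it has zero Cauchy data. Then that boundary is $C^\infty$ or analytic if $\mathcal F$ is \cite{KN}. We apply this to $(\cL-q)\psi-q=0$. A Lipschitz graph has no vertical tangent, so $b$ has the same regularity as its graph.
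\end{proof}

We can now state the main result, in the original variables.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\beta\in(-1,1)$. Suppose that one of {\rm(A)}, {\rm(B)}, {\rm(C)} holds or, more generally, that {\rm(S)} holds. Then there is a continuous nonincreasing function $b:[0,\infty)\to(\alpha,\infty]$ with the following properties.
\begin{itemize}
\item[(i)] For all $r\ge0$ and $z\ge\alpha$, the unique optimal dividend policy is
\[
D^b_t=\sup_{0\le u\le t}\big(z+\mu u+\sigma B_u-b(R_u)\big)^+ .
\]
\item[(ii)] $V$ is continuous, concave in $z$, and $C^2$ on $(0,\infty)\times[\alpha,\infty)$. On this set $V_z>1$ for $z<b(r)$, $V_z=1$ for $z\ge b(r)$, and
\[
\tfrac12\sigma^2V_{zz}+\beta\sigma\gamma\sqrt r\,V_{rz}+\tfrac12\gamma^2rV_{rr}+\mu V_z+k(\theta-r)V_r-\rho V=-\rho\,(z-b(r))^+ .
\]
\item[(iii)] On $(0,\infty)$ the barrier $b$ is finite and locally Lipschitz. It is $C^\infty$, respectively analytic, on every open subinterval on which $\rho$ is.
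\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:S} we may assume (S). Take $U$, $w$ and $b$ from Proposition \ref{prop:lim}, and extend them to $y=0$ and $x=0$ by monotone limits. Then $w\in C(\overline\cO)$ and $w(\cdot,0)=0$. By Proposition \ref{prop:lip}, the right-hand side of \eqref{eq:HJB} is locally Lipschitz on $\cO_0$. Interior and boundary Schauder regularity \cite[Chapter 6]{GT} give $w\in C^2(\cO_0)$. Theorem \ref{thm:verif} now yields $w=v$ and (i). Concavity holds because $U$ is nonincreasing in $x$. The remaining claims are Propositions \ref{prop:lim} and \ref{prop:lip} in the variables $(r,z)$.
\end{proof}

\section{The Critical Correlation under Fast Mean Reversion}\label{sec:fast}

Fix $\mu,\sigma,\theta,\rho$ and $\nu\in(0,2\theta]$, and let $\gamma^2=\nu k$. The stationary law of $R$ is then a Gamma law with mean $\theta$ which does not depend on $k$. Let $\bar\rho$ be the mean of $\rho$ under this law.

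\begin{theorem}\label{thm:fast}
Let Assumption \ref{ass} hold and let $\beta\in(0,1)$. Suppose that $u\mapsto\sqrt{\rho(u^2)}$ is $1$-Lipschitz and that $\rho(r)=r+O(\sqrt r)$ as $r\to\infty$.
\begin{itemize}
\item[(i)] If $\beta^2\nu\,\Phi(\bar\rho)<s^2$, the conclusions of Theorem \ref{thm:main} hold for all large $k$.
\item[(ii)] If $\beta^2\nu\,\Phi(\bar\rho)>s^2$, then for all large $k$ no barrier policy is optimal.
\end{itemize}
\end{theorem}

Put $\eps=k^{-1/2}$ and $G=\nu/4$. The number $\delta$ is fixed, and $q(y)=\hat q(y/\eps)$ with $\hat q(u)=\rho(Gu^2)$. Let $\hat\cG$ and $\hat\pi$ be the generator and invariant density for $k=1$. In the variable $y/\eps$ we have $\cG=\eps^{-2}\hat\cG$.

Let $\eta\in(0,\bar\rho)$. Take $\hat\chi_A$ from \eqref{eq:chiA} for $(\hat q,\hat\pi)$, with $A$ so large that the conditional mean of $\hat q$ exceeds $\eta$. Then $\chi(y)=\eps^2\hat\chi_A(y/\eps)$ and $\eta$ form a Lyapunov pair for small $\eps$, with $\chi=O(\eps^2)$ and $\chi'=O(\eps)$. In particular, the bounds of Lemma \ref{lem:bounds} are uniform in $\eps$.

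\begin{proof}[Proof of Theorem \ref{thm:fast}(i)]
Choose $\eta<\bar\rho$ with $\beta^2\nu\,\Phi(\eta)<s^2$. Lemma \ref{lem:key}(iii) with $t_1=0$ and $\lambda=\eta/2$ shows that $T$ is bounded, and then so is $I$ by Lemma \ref{lem:key}(ii). With $t_1=\eps$ and $\lambda=\eta$, Lemma \ref{lem:key}(iii) gives
\[
I_1:=\E^\Q\int_0^{t\wedge\eps}q_n(Y_u)du\le\Phi(\eta)+\eta\eps+\chi(0).
\]
Now use Lemma \ref{lem:key}(i) with $\varphi=\sqrt{q_n}$ and $\ell=\gamma/2$. Split the integral at time $\eps$ and apply the Cauchy--Schwarz inequality to each part:
\[
\Delta\le\sqrt\nu\,\big(\sqrt{I_1}+e^{-1/(2\eps)}\sqrt I\,\big)\le\sqrt{\nu\,\Phi(\eta)}+o(1).
\]
The error is uniform in $j$, $y$, $x$ and large $n$. So (S) holds for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}(ii)]
Let $y_*:=\sqrt{\Phi(\bar\rho)/G}$ and
\[
m(\zeta):=4\beta Gy_*(1-e^{-\zeta})-2s\zeta .
\]
The hypothesis says exactly that $m'(0)>0$. Fix $\zeta_2>0$ such that $m$ is strictly increasing on $[0,\zeta_2]$. Then fix $\zeta_1\in(0,\zeta_2)$ so small that $\kappa_1:=m(\zeta_1)$ satisfies
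\begin{equation}\label{eq:zeta}
\int_0^{\zeta_2}m(\zeta)d\zeta-\kappa_1\zeta_2>2\kappa_1\zeta_1 .
\end{equation}
We shall estimate payoffs up to $o(\eps^2)$ for $y$ near $y_*$ and $x$ of order $\eps$. All errors are uniform over policies and over $y\le2y_*$.

\emph{Step 1: an approximate solution.} For continuous $\varphi$ of polynomial growth, define $\mathcal P\varphi$ by
\[
\mathcal P\varphi(0)=0,\qquad(\mathcal P\varphi)'(u)=\frac2{\hat\pi(u)}\int_u^\infty\big(\varphi-\hat\pi(\varphi)\big)\hat\pi\,du',
\]
where $\hat\pi(\varphi)$ is the mean of $\varphi$. Then $\hat\cG\mathcal P\varphi=\hat\pi(\varphi)-\varphi$, and $(\mathcal P\varphi)'(u)=O(u)$ at zero. Let $\hat f=\mathcal P\hat q$, $\hat g=\mathcal P(\hat f')$ and $d=\hat\pi(\hat f')$. We have $\hat q=Gu^2+O(1+u)$, and $\int_u^\infty(u')^i\hat\pi\,du'=u^{i-1}\hat\pi(u)(1+O(u^{-2}))$ at infinity. Hence $\hat f'=2Gu+O(1)$ and $\hat g'=4G+O(1/(1+u))$. The functions $f(y)=\eps^2\hat f(y/\eps)$ and $g(y)=\eps\hat g(y/\eps)$ vanish at zero and satisfy
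\begin{gather*}
\cG f=\bar\rho-q,\qquad\eps^2\cG g=\eps d-f',\\
f'=2Gy+O(\eps),\qquad g'=O(1),\qquad g=4Gy+O(\eps\log(1/\eps)).
\end{gather*}

Let $F$ and $\bar b$ be the value function and barrier for the constant rate $\bar\rho$ and the drift $s-\beta\eps d$. Then $F',F'',F'''$ are uniformly bounded, $\bar b\to b_{\bar\rho}>0$, $F'(0)\to e^{\Phi(\bar\rho)}$ and $F''(0)/F'(0)=-2s+O(\eps)$. Set
\[
\Psi(y,x):=F(x)-\beta\eps^2g(y)\big(F'(x)-F'(0)e^{-x/\eps}\big),\qquad\Theta:=e^{-f}\Psi .
\]
Then $\Theta(\cdot,0)=0$, and
\begin{align*}
e^f(\cL-q)\Theta&=\tfrac12\Psi_{xx}+(s-\beta f')\Psi_x+\beta\Psi_{xy}+\cG\Psi-f'\Psi_y+\big(\tfrac12(f')^2-\bar\rho\big)\Psi\\
&=-\bar\rho(x-\bar b)^++\tfrac12(f')^2F+\beta F'(0)e^{-x/\eps}\big(\eps d-f'+\tfrac12g\big)+O(\eps^2+\eps e^{-x/\eps}).
\end{align*}
Here $\eps d-f'+g/2=o(1)$. Also $\eps^2\le\eps x/\log(1/\eps)+\eps e^{-x/\eps}$ for all $x\ge0$. Therefore
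\begin{equation}\label{eq:res}
(\cL-q)\Theta=-\bar\rho e^{-f}(x-\bar b)^++\mathcal E,\qquad|\mathcal E|\le Cy^2x+o(\eps)x+o(1)e^{-x/\eps}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Thx}
\Theta_x=e^{-f}\big(F'(x)-\beta\eps gF'(0)e^{-x/\eps}+O(\eps^2)\big).
\end{equation}

On $[y_*/2,2y_*]$ define $\kappa(y):=(1-\Theta_x(y,0))/\eps$. On this interval $\Theta_x(\cdot,0)$ converges in $C^1$ to $e^{G(y_*^2-y^2)}$. So $\kappa$ is increasing, $\kappa'=O(1/\eps)$, and $\mathcal I:=\{0\le\kappa\le\kappa_1\}$ is an interval shrinking to $y_*$ which $\kappa$ maps onto $[0,\kappa_1]$. For $y=y_*+o(1)$ and $\zeta\le\zeta_2$, \eqref{eq:Thx} gives
\begin{equation}\label{eq:layer}
\Theta_x(y,\eps\zeta)=\big(1-\eps\kappa(y)\big)\big(1+\eps m(\zeta)+o(\eps)\big).
\end{equation}
From now on the initial state is $(y,\eps\zeta)$ with $y\in\mathcal I$ and $\zeta\le\zeta_2$. Integrating \eqref{eq:layer},
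\begin{equation}\label{eq:Th}
\Theta(y,\eps\zeta)=\eps\zeta+\eps^2\int_0^\zeta\big(m(\zeta')-\kappa(y)\big)d\zeta'+o(\eps^2).
\end{equation}

\emph{Step 2: localization and error terms.} Put $t_0=\eps^{5/2}$ and $t_1=4\eps^2\log(1/\eps)$, and recall that $Y^0$ starts at zero. Let $\vartheta$ be the minimum of $1/\eps$ and the first time $t$ at which one of the following occurs:
\[
Y^0_t\ge\eps^{3/4};\qquad t\le t_1\ \text{and}\ |B_t|\ge\eps^{3/4};\qquad t\le t_0\ \text{and}\ |B_t|+|W_t|\ge\eps^{9/8}.
\]
Then $\P(\vartheta<1/\eps)$ is smaller than every power of $\eps$. For the last two events this is a Gaussian tail bound. For the first, use
\[
\cG y^{2i}=iy^{2i-2}(\delta+2i-2-ky^2)\le C_i\eps^{2i-2},
\]
which bounds its probability by $C_i\eps^{i/2-3}$ for every integer $i\ge1$. With Lemma \ref{lem:bounds} and the Cauchy--Schwarz inequality we get $\E[\Lambda_\vartheta(1+|X^0_\vartheta|)]=o(\eps^2)$.

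We apply \eqref{eq:ito} up to $\tau\wedge\vartheta$. By the last estimate and Lemma \ref{lem:bounds}, the terminal term and the dividends paid after $\vartheta$ contribute $o(\eps^2)$. Up to $\vartheta$, \eqref{eq:contr} gives
\begin{equation}\label{eq:Ybd}
Y_t\le ye^{-kt/2}+\eps^{3/4}.
\end{equation}
Thus $X_t\le2\eps^{3/4}$ for $t\le t_1$, and $Y_t\le2\eps^{3/4}$ for $t\ge t_1$. Lemma \ref{lem:bounds} gives $\E\int_0^\tau\Lambda_tX_tdt=O(\eps)$. It\^o's formula for $\eps^2(1-e^{-x/\eps})$ gives $\E\int_0^\tau e^{-X_t/\eps}dt\le4\eps^2$. Hence, by \eqref{eq:res},
\[
\E\int_0^{\tau\wedge\vartheta}\Lambda_t|\mathcal E|\,dt\le Ct_1\eps^{3/4}+o(\eps)\,O(\eps)+o(1)\,\eps^2=o(\eps^2).
\]

\emph{Step 3: a lower bound.} For $t_1\le t\le\vartheta$, \eqref{eq:Thx} gives $\Theta_x=F'+O(\eps^{3/2})$. The expected discounted dividends are $O(\eps)$. So on this time interval we may replace $\Theta_x$ by $F'$ in \eqref{eq:ito}, at a cost $o(\eps^2)$. Reflection at the constant level $\bar b$ pays nothing before $t_1\wedge\vartheta$, keeps $X\le\bar b$, and pays only where $F'=1$. Therefore
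\begin{equation}\label{eq:low}
v(y,\eps\zeta)\ge\Theta(y,\eps\zeta)-o(\eps^2).
\end{equation}

\emph{Step 4: an upper bound.} Let $\zeta\le\zeta_1$ and let $D$ be arbitrary. We bound the last term of \eqref{eq:ito} on three time intervals.

After $t_1$ it is at most $o(\eps^2)$, by Step 3 and $F'\ge1$.

On $[t_0,t_1]$, \eqref{eq:Ybd} gives $f(Y_t)\le f(y)-c\sqrt\eps$ for some $c>0$. Moreover $e^{-f(y)}F'(0)=1+O(\eps)$ and $X_{t-}\le2\eps^{3/4}$. So $\Theta_x>1$ by \eqref{eq:Thx}, and the contribution is nonpositive.

On $[0,t_0]$ we have $y-C\sqrt\eps\le Y_t\le y+2\eps^{9/8}$, where the upper bound holds because $a<0$ on $[y,\infty)$. Hence
\begin{equation}\label{eq:early}
Y_t=y_*+o(1),\qquad\kappa(Y_t)\le\kappa(y)+o(1),\qquad D_t\le X^0_t\le\eps\zeta+o(\eps).
\end{equation}
Since $m\ge0$ on $[0,\zeta_2]$, \eqref{eq:layer} gives $1-\Theta_x\le\eps\kappa(Y_t)^++o(\eps)$ there. Altogether,
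\begin{equation}\label{eq:up}
J(y,\eps\zeta;D)\le\Theta(y,\eps\zeta)+\eps\,\E\int_{[0,t_0\wedge\tau\wedge\vartheta]}\kappa(Y_t)^+dD_t+o(\eps^2).
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:Th}, \eqref{eq:early} and \eqref{eq:up}, we have $v(y,x)-x\le\eps^2(2\kappa_1\zeta_1+o(1))$ for $x\le\eps\zeta_1$. Together with \eqref{eq:zeta}, \eqref{eq:Th} and \eqref{eq:low}, this shows that for small $\eps$
\[
v(y,x)-x<v(y,\eps\zeta_2)-\eps\zeta_2,\qquad y\in\mathcal I,\quad x\le\eps\zeta_1 .
\]
Suppose that $D^b$ is optimal from every initial state. Then $v(y,x)-x$ is constant for $x\ge b(y)$. The last display therefore forces $b>\eps\zeta_1$ on $\mathcal I$.

Now start from $(y,\eps\zeta_0)$ with $\kappa(y)=m(\zeta_0)=\kappa_1/2$ and $\zeta_0\in(0,\zeta_1)$. By \eqref{eq:early}, $X^0_t<\eps\zeta_1$ and $\kappa(Y_t)<\kappa_1$ up to $t_0\wedge\tau\wedge\vartheta$. During this time $D^b$ can increase only when $\kappa(Y_t)\le0$, so the integral in \eqref{eq:up} vanishes. Thus
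\[
J(y,\eps\zeta_0;D^b)\le\eps\zeta_0+\eps^2\int_0^{\zeta_0}\big(m(\zeta)-m(\zeta_0)\big)d\zeta+o(\eps^2)<\eps\zeta_0
\]
for small $\eps$. Immediate liquidation is strictly better than $D^b$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\beta\in(0,1)$.
\begin{itemize}
\item[(i)] For all $\mu,\sigma,\rho_0>0$ and $\varpi>1$, there are $k,\theta,\gamma,\rho$ satisfying Assumption \ref{ass} such that no barrier policy is optimal, although $\rho$ is as in {\rm(B)} with $L=1$ and $\beta^2\gamma^2\Phi(\rho_0)=\varpi ks^2$.
\item[(ii)] Let $\rho(r)=r$, and fix $\theta$ and $\gamma^2/k\le2\theta$ with $\beta>\sqrt{k\theta}/\gamma$. If $\mu/\sigma$ is small enough, then for all large $k$ no barrier policy is optimal.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $\nu=\varpi s^2/(\beta^2\Phi(\rho_0))$, $\theta\ge\nu/2$ and $\rho(r)=\rho_0+((\sqrt r-A)^+)^2$. As $A\to\infty$ we have $\bar\rho\to\rho_0$, so Theorem \ref{thm:fast}(ii) applies for large $A$.

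(ii) Here $\bar\rho=\theta<\beta^2\nu$, and $\Phi(\theta)/s^2\to1/\theta$ as $s\to0$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

\subsection{Some Comments on the Optimal Dividend Policy}
With positive correlation, the scenarios in which a distressed firm survives tend to be those in which its dividends are heavily discounted. Near the solvency level this lowers the normalized drift from $s$ to $s-\beta\Delta$. Property (S) says that the adjusted drift stays nonnegative. In the regime of Theorem \ref{thm:fast}(ii), the approximate marginal value of cash \eqref{eq:layer} increases with the surplus in a layer of width $k^{-1/2}$, and this is what breaks the barrier structure.

By \eqref{eq:Phibd}, condition \eqref{eq:B} holds for all $\mu$ and $\sigma$ as soon as $\beta\gamma L\le\sqrt{k\rho_0}$. In particular, if $\rho(r)=\rho_0+r$ and $\gamma^2\le k\rho_0$, the optimal policy is reflection at an analytic barrier for every correlation in $(-1,1)$.

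\subsection{Numerical Illustrations}
The examples of \cite[Section 5.2]{BDFG} have $s=1$, $k=0.5$ and $\gamma=0.3$. For $\rho(r)=0.05+r$ we take $\rho_0=0.05$ and $L=1$, and find $\gamma^2L^2\Phi(\rho_0)/(ks^2)\approx0.64$. For $\rho(r)=\sqrt{0.05+r}$ we take $\rho_0=\sqrt{0.05}$ and $L^2=1/(2\rho_0)$, and the ratio is about $0.80$. Both are below one, so Theorem \ref{thm:main} solves both examples for every $\beta\in(-1,1)$.

\subsection{Open Questions}
By Theorem \ref{thm:main} and Corollary \ref{cor:sharp}(ii), the best constant in (C) lies between $1/7$ and $1$. We have not determined it. Nor have we described the optimal policy when barriers fail.

\end{document}
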